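# A Constant Number of Unpivoted Factorizations Removes the Dimension from the Exact-Arithmetic Error Bounds of Rand-QLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rand-QLP algorithm of Kaloorazi, Liu, Chen and de Lamare computes $A=QLP^T$ from three matrix products and three unpivoted QR factorizations. Its error bounds contain a factor that grows polynomially with the order $n$. We construct a refinement without this factor. For every nonsingular $A$ and $0<\varepsilon\le1$, in exact arithmetic and with probability at least $1-1/n$, it estimates all singular values within a factor $e^{\varepsilon}$, and its truncations at all ranks are optimal within the same factor. It uses $\log_2(1/\varepsilon)+O(1)$ products, $O(1)$ unpivoted QR factorizations, unpivoted $LDL^T$ factorizations and triangular inversions, and $O(n^2)$ further scalar operations. The number of matrix operations does not depend on $n$, on the condition number or on spectral gaps. We also prove that no rearrangement of the operations of Rand-QLP can achieve this. Every branch-free program of depth $T$ built from products, inverses, unpivoted QR factorizations and orthogonal test matrices loses a factor $\Omega(n^{2^{-T}/192})$ on some input.

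**Keywords:** singular value decomposition, QLP decomposition, rank-revealing decomposition, randomized sampling, matrix inertia, lower bound.

## 1. Introduction

A rank-revealing decomposition supplies approximate singular values, singular subspaces and low-rank approximations of a matrix. It can replace the singular value decomposition (SVD) in least squares, model reduction and subspace estimation. Its quality is measured by the factor by which these quantities may differ from the exact ones.

Matrix products and unpivoted factorizations run well on parallel machines, whereas pivoting and iteration add sequential steps. Rand-QLP [1] therefore uses a fixed, short sequence of unpivoted operations. In return, it accepts an approximation factor that depends on the dimension. The usual ways to remove this dependence, power iteration and spectral divide and conquer, use a number of matrix operations that grows with $n$. We ask whether a bounded number of unpivoted operations can give a bounded factor.

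### 1.1. Contributions

We show that it can, in exact arithmetic. The algorithm, called Slice-QLP, starts with Rand-QLP and then corrects the result on overlapping diagonal blocks of the triangular factor. The corrections are independent and can be batched into $O(1)$ matrix operations. For nonsingular matrices, we obtain dimension-free versions of the three kinds of bounds in [1], simultaneously at all ranks. To our knowledge, no earlier method attains a constant factor at all ranks with a bounded number of such operations.

Slice-QLP uses shifts, indefinite factorizations and data-dependent index sets. We prove that something beyond the operations of Rand-QLP is necessary. A branch-free program restricted to those operations needs depth $\log_2\log n-O(1)$ to reach a constant factor, even at one rank known in advance. If sums and LU factorizations are also allowed, a branch-free program of bounded depth must encounter polynomially large norms or inverse norms on well-conditioned inputs.

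These are results about what is possible. The absolute constants are large, and we make no claim about running time or stability in floating-point arithmetic.

### 1.2. Organization

Section 2 discusses earlier work, and Section 3 presents Slice-QLP. Section 4 states its error bounds and cost. Section 5 states the lower bound, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Work

Throughout, $A\in\mathbb R^{n\times n}$ is nonsingular and $n\ge2$. A tall matrix of full column rank reduces to this case by one QR factorization. Write the SVD as

$$A=U\Sigma V^T=[U_k\ \ U_\perp]\begin{bmatrix}\Sigma_k&0\\0&\Sigma_\perp\end{bmatrix}[V_k\ \ V_\perp]^T,\qquad \sigma_1\ge\dots\ge\sigma_n>0 .$$

A QLP decomposition, introduced by Stewart [2], has the form

$$A=QLP^T=[Q_1\ \ Q_2]\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix}[P_1\ \ P_2]^T,$$

where $Q$ and $P$ are orthogonal, $L$ is lower triangular and $L_{11}$ has order $k$. Put $\psi_k=\sigma_{k+1}/\sigma_k$. Let $\theta_Q$ be the largest canonical angle between the ranges of $Q_1$ and $U_k$, and $\theta_P$ that between the ranges of $P_1$ and $V_k$. An unmarked norm is the $\ell_2$-norm.

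Kaloorazi et al. [1] compute $\bar Q=\mathtt{orth}(A^T\Omega)$ for a Gaussian $\Omega$, then $Q=\mathtt{orth}(A\bar Q)$, and finally the QR factorization $A^TQ=PL^T$. Here $\mathtt{orth}$ returns the orthogonal factor of an unpivoted QR factorization. Their bounds include

$$\|L_{22}\|\le(1+\psi_k^2\omega)\sigma_{k+1},\qquad \sin\theta_Q\le\psi_k^2\omega,\qquad \sin\theta_P\le\psi_k^3\omega, \tag{1}$$

where $\omega$ is the norm of a quotient of Gaussian matrices and is typically of order $\sqrt{k(n-k)}$. Strong rank-revealing QR [3] and randomized URV [4, 5] also have polynomial factors.

Oversampling improves randomized approximation, but it produces a subspace whose dimension exceeds the target rank [6, 7, 8]. Power iteration, as in PowerURV [9], takes a root of the polynomial factor. A constant factor then requires $O(\log n)$ steps, or $O(\log\log n)$ steps with the classical device of repeated squaring [10]. Spectral divide and conquer [11, 12] is far more accurate, but it uses a recursion with an iteration at each node.

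Counting eigenvalues by the signs of pivots is classical [13]. The closest precedent for our use of inertia is van der Veen's Schur method [14]. From one indefinite factorization, it obtains an approximation of minimal rank within one prescribed tolerance. We also need a lower bound for the leading block, and we need to treat all tolerances at the cost of a bounded number of them.

Lower bounds for eigenvector computation are known in the matrix-vector model [15]. They do not apply here, because a single product with $n$ columns determines $A$.

## 3. Proposed Slice-QLP Algorithm

### 3.1. Description

The algorithm has one parameter, an integer $q\ge0$. Set

$$\varepsilon=13\cdot2^{-q},\qquad \Gamma=2^{17},\qquad \ell=\lceil3\ln n\rceil+4 .$$

Form $B=(AA^T)^{2^q}$ by repeated squaring, and compute its Rand-QLP decomposition $B=Q_0L_0P_0^T$.

**Thresholds and windows.** Let $\rho_i$ be the norm of row $i$ of $L_0$, and $\gamma_i$ the norm of column $i$ of $L_0^{-1}$. Put $f_k=\sum_{i\ge k}\rho_i^2$ and $g_k=\sum_{i\le k}\gamma_i^2$. The thresholds $\tau_1>\dots>\tau_J$ are the integer powers of $\Gamma$ that lie in at least one of the intervals

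$$[\,\Gamma^{-2}g_k^{-1/2},\ \Gamma^2f_k^{1/2}\,],\qquad k=1,\dots,n. \tag{2}$$

For each threshold $\tau$, compute

$$u=\sum_i\min(1,\rho_i^2/\tau^2),\qquad v=n-\sum_i\min(1,\tau^2\gamma_i^2),$$

$$a=\max\big(0,\lfloor v\rfloor-\lceil u-v\rceil-\ell\big),\qquad b=\min\big(n,\lceil u\rceil+\lceil u-v\rceil+\ell\big). \tag{3}$$

The *window* of $\tau$ is $M=L_0(a+1:b,\ a+1:b)$. For $\tau_j$ we write $a_j$, $b_j$ and $M_j$.

**Splitting a window.** Let $W$ be positive definite, and suppose that $s^2$ is not an eigenvalue. Draw a square Gaussian matrix $G$ and compute the unpivoted $LDL^T$ factorization

$$G^T(W-s^2I)G=YDY^T .$$

Define $\mathtt{low}(W,s)$ as the span of the columns of $GY^{-T}$ that correspond to negative entries of $D$.

The routine $\mathtt{split}(W,\tau)$ draws $\zeta$ uniformly from $[\tau,2\tau]$ and sets $(s_1,s_2,s_3)=(2\zeta,\zeta,\zeta/2)$. It computes

$$\mathcal N_i=\mathtt{low}(W,s_i),\qquad \mathcal H_i=\mathtt{low}(W^{-1},1/s_i),\qquad d_i=\dim\mathcal H_i .$$

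Suppose first that $d_2-d_1\le d_3-d_2$. Let $E$ be an orthonormal basis of $(\mathcal H_1+\mathcal N_2)^\perp$, and let $F$ consist of $d_2-d_1$ orthonormal vectors in $\mathcal N_2\cap\mathcal H_3$. The routine returns

$$\mathcal S=\mathcal H_1+\operatorname{range}(E+F). \tag{4}$$

Otherwise, it applies this construction to $(W^{-1},1/\zeta)$ in place of $(W,\zeta)$ and returns the orthogonal complement of the result.

**Assembly.** With $\mathcal S_j=\mathtt{split}(M_jM_j^T,\tau_j)$, define

$$\mathcal C_j=\mathbb R^{a_j}\oplus M_j^T\mathcal S_j\oplus\{0\}\subseteq\mathbb R^n. \tag{5}$$

Let $X_j$ be an orthonormal basis, possibly empty, of $\mathcal C_j^\perp\cap\mathcal C_{j+1}$. These bases determine the final decomposition.

> **Algorithm 1: Slice-QLP**
>
> **Input:** a nonsingular matrix $A$ and an integer $q\ge0$.
> **Output:** orthogonal $Q,P$ and lower triangular $L$ with $A=QLP^T$.
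>
> 1. Form $B=(AA^T)^{2^q}$.
> 2. Compute $[Q_0,L_0,P_0]=\mathtt{Rand\_QLP}(B)$.
> 3. Choose thresholds and windows by (2) and (3).
> 4. Compute $\mathcal S_j$ and $\mathcal C_j$ for all $j$ in parallel.
> 5. Compute all $X_j$ in parallel, and set $X=[X_1\ \cdots\ X_{J-1}]$.
> 6. Set $Q=\mathtt{orth}(Q_0L_0X)$.
> 7. Compute the QR factorization $A^TQ=PL^T$.

### 3.2. Intuition

At a given threshold, Rand-QLP places most directions on the correct side. The uncertain directions lie in a window whose size is, up to an additive $O(\log n)$, proportional to a weighted count of nearby singular values. A singular value contributes little to distant thresholds. The weighted counts therefore sum to $O(n)$, however many thresholds there are.

Within a window, the signs of the pivots count eigenvalues exactly, but the associated subspaces can be poor. For example, take $W=\operatorname{diag}(R,1-\eta)$ with $R>1$. The form $W-I$ is positive on $(\sqrt{2\eta/(R-1)},1)^T$, and this vector tends to the wrong eigenvector as $\eta\to0$.

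Formula (4) repairs this defect. Nothing is known about the spectral content of $E$, while $F$ is controlled from both sides of the threshold. After the two are paired, both $\mathcal S$ and $\mathcal S^\perp$ inherit the required bound from $F$. One of two adjacent spectral intervals contains at least as many eigenvalues as the other, so there are always enough partners.

## 4. Error Bounds and Computational Cost

Theorems 1–3 bound the errors in the singular values, the subspaces and the low-rank approximations. Theorem 4 bounds the cost. All four hold on the same event.

### 4.1. Error Bounds

#### 4.1.1. Singular values

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $q\ge0$ be an integer, and put $\varepsilon=13\cdot2^{-q}$. Run Algorithm 1 in exact arithmetic. On an event of probability at least $1-1/n$,*

$$e^{-2\varepsilon}\Sigma^2\preceq LL^T\preceq e^{2\varepsilon}\Sigma^2. \tag{6}$$

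*Consequently, for every $k$ and every admissible $i$, the ratios*

$$\frac{\sigma_i(L_{11})}{\sigma_i},\qquad\frac{\sigma_i(L_{22})}{\sigma_{k+i}},\qquad\frac{|L(k,k)|}{\sigma_k}$$

*lie in $[e^{-\varepsilon},e^{\varepsilon}]$.*

*Proof.* See Appendix 7.1.

#### 4.1.2. Distance between subspaces

**Theorem 2.** *Under the hypotheses and on the event of Theorem 1, for all $1\le k<n$,*

$$\sin\theta_Q\le(e^\varepsilon\psi_k)^{2^{q+1}},\qquad \sin\theta_P\le(e^\varepsilon\psi_k)^{2^{q+1}+1}.$$

*Proof.* See Appendix 7.2.

The complementary subspaces have the same largest angles. For $q=0$, these are the angle bounds in (1) with $\omega$ replaced by absolute constants.

#### 4.1.3. Rank-$k$ approximation error

**Theorem 3.** *Under the hypotheses and on the event of Theorem 1, for all $1\le k<n$ and every unitarily invariant norm $\|\cdot\|_*$,*

$$\|(I-Q_1Q_1^T)A\|_*\le e^\varepsilon\|\Sigma_\perp\|_*,\qquad\|A(I-P_1P_1^T)\|_*\le e^\varepsilon\|\Sigma_\perp\|_* .$$

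*Proof.* See Appendix 7.2.

### 4.2. Computational Cost

A *call* is a product, an unpivoted Householder QR factorization, an unpivoted $LDL^T$ factorization or a triangular inversion of order at most $n$. A *scalar operation* is an arithmetic operation, a square root, a comparison, a rounding to an integer or to a power of $\Gamma$, or the drawing of a normal or uniform variable.

**Theorem 4.** *There is an absolute constant $C$ such that, under the hypotheses and on the event of Theorem 1, Algorithm 1 can be executed with $q$ squarings, at most $C$ other calls and at most $Cn^2$ scalar operations.*

*Proof.* See Appendix 7.3.

Thus a target accuracy $\varepsilon\le1$ requires $\lceil\log_2(13/\varepsilon)\rceil$ squarings. The number of factorizations is bounded independently of both $n$ and $\varepsilon$.

## 5. Lower Bound for Branch-Free Programs

A *branch-free program* starts with $A$ and finitely many auxiliary matrices. These may have any sizes and any joint distribution that does not depend on $A$. The program has $T$ layers. Each layer applies a fixed list of operations, of any length, to previously available matrices and their transposes. The allowed operations are:

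- sums, differences, products and inverses;
- thin QR factorizations, normalized so that the triangular factor has a positive diagonal;
- unpivoted LU factorizations.

One designated result is an orthogonal $n\times n$ matrix $Q$. The factors $L$ and $P$ are then defined by $A^TQ=PL^T$.

Given $K_1,\dots,K_T\ge1$, call a run *bounded* if all its operations are defined and the following matrices in layer $t$ have norm at most $K_t$: every operand, every result, and the inverse of every triangular factor produced.

**Theorem 5.** *Let $\beta>1$ and $1\le k<n$. Suppose that, on each symmetric input with eigenvalues in $\{1,\beta\}$, a branch-free program has a bounded run with probability at least $1-\delta$. Suppose also that*

$$\beta\prod_{t=1}^T6K_t^4\le n^{1/12}. \tag{7}$$

*Then there is such an input, with $\sigma_k=\beta$ and $\sigma_{k+1}=1$, for which*

$$\cos\theta_Q\le n^{-1/12},\qquad\frac{\sigma_k}{\sigma_k(L_{11})}\ge\frac\beta{\sqrt2},\qquad\frac{\|L_{22}\|}{\sigma_{k+1}}\ge\frac\beta{\sqrt2} \tag{8}$$

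*with probability at least $1-2\delta-2n^{-1/12}$.*

*Proof.* See Appendix 7.4.

In particular, a constant factor at a fixed depth $T$ forces $\max_tK_t=\Omega(n^{1/(48T)})$. Products and QR factorizations cannot create such large norms quickly from well-conditioned matrices.

**Corollary 6.** *Suppose that a branch-free program of depth $T$ uses only products, inverses and QR factorizations, and that its auxiliary matrices are orthogonal of order $n$. For each $1\le k<n$, there is an input on which both ratios in (8) are at least*

$$n^{2^{-T}/192}/\sqrt2$$

*with probability at least $1-2n^{-1/12}$.*

*Proof.* See Appendix 7.4.

Rand-QLP belongs to this class, because replacing $\Omega$ by $\mathtt{orth}(\Omega)$ does not change its output. The corollary covers every distribution of orthogonal test matrices and every way of multiplying and refactoring the intermediate factors.

## 6. Conclusion

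In exact arithmetic, a bounded number of unpivoted factorizations and $\log_2(1/\varepsilon)+O(1)$ products reveal every rank of a nonsingular matrix within $e^\varepsilon$, with high probability. Branch-free programs confined to the operations of Rand-QLP need unbounded depth even for a constant factor. We have not determined whether the $\log(1/\varepsilon)$ term is necessary in the model of Theorem 4, or whether the construction has a numerically stable implementation.

## 7. Appendix

### 7.1. Proof of Theorem 1

Write $B=U\Lambda U^T$, where $\lambda_i=\sigma_i^{2^{q+1}}$, and set $\lambda_0=\infty$ and $\lambda_{n+1}=0$. Since $B$ is symmetric,

$$\|BQ_0x\|=\|L_0^Tx\|,\qquad\|B^{-1}Q_0x\|=\|L_0^{-1}x\|. \tag{9}$$

Empty matrices have norm zero.

#### 7.1.1. Localization by Rand-QLP

For $\tau>0$, choose $r$ with $\lambda_r\ge\tau\ge\lambda_{r+1}$ and put

$$w(\tau)=\sum_i\min(\lambda_i/\tau,\tau/\lambda_i)^2,\qquad p=\lceil w(\tau)\rceil+\ell .$$

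**Lemma 7.** *With probability at least $1-1/n$, the following hold for all $\tau$ and $k$.*

1. *The matrix $BQ_0(:,r+p+1:n)$ has $\ell_2$-norm at most $131\tau$ and Frobenius norm at most $131\tau\sqrt p$.*
2. *The matrix $B^{-1}Q_0(:,1:r-p)$ has $\ell_2$-norm at most $131/\tau$ and Frobenius norm at most $131\sqrt p/\tau$.*
3. *We have $f_k\le2n^{10}\lambda_k^2$ and $g_k\le2n^{10}\lambda_k^{-2}$.*

*Proof.* Up to column signs, $Q_0=\mathtt{orth}(B^2\Omega)=\mathtt{orth}(B^2O)$, where $O$ is Haar orthogonal. If $B^2O=Q_0R$, then $B^{-2}O=Q_0R^{-T}$. Hence $Q_0$ with its columns reversed is distributed as the Rand-QLP factor of $B^{-1}$. It suffices to prove assertion 1 and the bound on $f_k$ with failure probability at most $1/(2n)$.

Fix integers $r,p\ge0$ with $r+p<n$. Split the first $r+p$ columns of $U^T\Omega$ after row $r$ into $\Omega_1$ and $\Omega_2$. Split $U=[U_1\ U_2]$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ accordingly, and put $K=\Omega_2\Omega_1^\dagger$.

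We use the usual structural argument [6, 7]. The span of the first $r+p$ columns of $Q_0$ contains the columns of $U_1+U_2\Lambda_2^2K\Lambda_1^{-2}$. If $\Pi$ projects onto the orthogonal complement of this span, then

$$\Pi BU=\Pi U_2[-\Lambda_2^2K\Lambda_1^{-1}\ \ \Lambda_2].$$

In both the $\ell_2$-norm and the Frobenius norm, it follows that

$$\|BQ_0(:,r+p+1:n)\|^2\le\|\Lambda_2\|^2+\|\Lambda_2^2K\Lambda_1^{-1}\|^2. \tag{10}$$

Now let $p\ge\ell$. We need three standard facts about Gaussian matrices.

- A principal submatrix of order $s$ of $(\Omega_1\Omega_1^T)^{-1}$ is distributed as $(GG^T)^{-1}$, with $G$ Gaussian of size $s\times(s+p)$ [16, Theorem 3.2.11]. This law does not depend on $r$.
- If $G$ is $p\times2p$ and $p\ge4$, then $\mathbb P\{\|G^\dagger\|\ge xe\sqrt{2p}/(p+1)\}\le x^{-(p+1)}$ for $x\ge1$ [6, Proposition 10.4].
- If $G'$ is $p\times p$, then $\mathbb P\{\|G'\|\ge2\sqrt p+x\}\le e^{-x^2/2}$ for $x\ge0$ [17, Theorem II.13].

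Integrating the tails gives $(\mathbb E\|G^\dagger\|^p)^{1/p}\le2e\sqrt{2/p}$ and $(\mathbb E\|G'\|^p)^{1/p}\le3\sqrt p$. By the first fact, the norm of any fixed set of at most $p$ columns of $\Omega_1^\dagger$ is stochastically dominated by $\|G^\dagger\|$. Conditioning on $\Omega_1$, we find that every fixed submatrix $K'$ of $K$ with at most $p$ rows and columns satisfies

$$(\mathbb E\|K'\|^p)^{1/p}\le6e\sqrt2<24. \tag{11}$$

Next we group sorted weights, a device familiar from compressed sensing [18]. Divide each of the lists $r+1,\dots,n$ and $r,r-1,\dots,1$ into consecutive groups of $p$, allowing a shorter last group. This partitions $K$ into blocks $K_{ij}$. Let $\alpha_i$ be the largest $\lambda^4$ in row group $i$, and $\mu_j$ the largest $\lambda^{-2}$ in column group $j$. Define

$$Z=\sum_{i,j}\alpha_i\mu_j\|K_{ij}\|^2 .$$

The last term of (10) is at most $Z$ in the $\ell_2$-norm and at most $pZ$ in the Frobenius norm. By (11), Minkowski's inequality in $L^{p/2}$ and Markov's inequality,

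$$Z\le(24e)^2\Big(\sum_i\alpha_i\Big)\Big(\sum_j\mu_j\Big) \tag{12}$$

except with probability $e^{-p}$. This event depends only on $(r,p)$. It therefore holds for all pairs with $p\ge\ell$, except with probability $n^2e^{-\ell}\le e^{-4}/n$.

Let $(r,p)$ now be the pair belonging to $\tau$. Assertion 1 is trivial if $r+p\ge n$. Otherwise, each group maximum after the first is at most the mean of the preceding group, so

$$\sum_i\alpha_i\le\tau^4(1+w(\tau)/p)\le2\tau^4,\qquad\sum_j\mu_j\le\tau^{-2}(1+w(\tau)/p)\le2\tau^{-2}.$$

Thus $Z\le(48e)^2\tau^2$. We also have $\|\Lambda_2\|\le\tau$ and $\|\Lambda_2\|_F^2\le p\tau^2$. Since $1+(48e)^2<131^2$, assertion 1 follows.

Finally, take $p=0$ and $r=k-1$ in (10). This gives $f_k\le\lambda_k^2(n+\|K\|_F^2)$. By the first Gaussian fact with $s=1$, each entry of $K$ is standard Cauchy. There are at most $n^3/6$ entries over all $k$. All have modulus at most $n^4$, except with probability $1/(6n)$. The bound on $f_k$ follows, and $e^{-4}+1/6<1/2$. ∎

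From now on we work on the event of Lemma 7.

**Lemma 8.** *Every window satisfies*

$$\|L_0^{-1}(:,1:a)\|\le131/\tau,\qquad\|L_0(b+1:n,:)\|\le131\tau,\qquad b-a=O(w(\tau)+\ell).$$

*There are $O(n\log n)$ thresholds. They include every power of $\Gamma$ within a factor $\Gamma^2$ of an eigenvalue of $B$.*

*Proof.* The numbers $\rho_i^2$ and $\gamma_i^2$ are the diagonal entries of $Q_0^TB^2Q_0$ and of its inverse. Jensen's inequality for the concave function $\min(1,x)$ gives

$$u\ge r+\sum_{i>r}\lambda_i^2/\tau^2,\qquad v\le r-\sum_{i\le r}\tau^2/\lambda_i^2 .$$

Hence $v\le r\le u$ and $u-v\ge w(\tau)$. It follows that $a\le\max(0,r-p)$ and $b\ge\min(n,r+p)$. Lemma 7 and (9) now give the two norm bounds.

The Frobenius bounds in Lemma 7 give $u\le r+p+131^2p$ and $v\ge r-p-131^2p$. Therefore $b-a=O(p)$.

Interlacing gives $g_k^{-1/2}\le\lambda_k\le f_k^{1/2}$, which proves the last assertion. By Lemma 7, each interval (2) contains $O(\log n)$ powers of $\Gamma$. ∎

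#### 7.1.2. Splitting one window

**Lemma 9.** *For every positive definite $W$ and $\tau>0$, the routine $\mathtt{split}(W,\tau)$ is almost surely well defined. Its output satisfies*

$$\|W^{1/2}x\|\ge\frac\tau{14}\|x\|\quad(x\in\mathcal S),\qquad\|W^{-1/2}y\|\ge\frac{\|y\|}{14\tau}\quad(y\in\mathcal S^\perp).$$

*Proof.* Let $m$ be the order of $W$. Almost surely no $s_i^2$ is an eigenvalue. Each leading minor of $G^T(W-s_i^2I)G$ is then a nonzero polynomial in $G$, as one sees by taking an eigenvector matrix for $G$. The same holds for $W^{-1}$. All the factorizations therefore exist almost surely.

The matrix $GY^{-T}$ transforms $W-s^2I$ to $D$ by congruence. By Sylvester's law of inertia, $d_i$ is the number of eigenvalues above $s_i^2$, and $\dim\mathcal N_i=m-d_i$. Moreover,

$$\|W^{1/2}\nu\|\le s_i\|\nu\|\quad(\nu\in\mathcal N_i),\qquad\|W^{-1/2}h\|\le\|h\|/s_i\quad(h\in\mathcal H_i). \tag{13}$$

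We prove the two claimed bounds with $\zeta$ and $7$ in place of $\tau$ and $14$. That statement is unchanged when $(W,\zeta,\mathcal S)$ is replaced by $(W^{-1},1/\zeta,\mathcal S^\perp)$. This replacement exchanges $d_2-d_1$ and $d_3-d_2$, so it suffices to treat the case $d_2-d_1\le d_3-d_2$.

For $h\in\mathcal H_1$ and $\nu\in\mathcal N_2$, (13) gives $|h^T\nu|\le\frac12\|h\|\|\nu\|$. Hence

$$\tfrac12(\|h\|^2+\|\nu\|^2)\le\|h+\nu\|^2\le\tfrac32(\|h\|^2+\|\nu\|^2). \tag{14}$$

The sum $\mathcal H_1+\mathcal N_2$ is thus direct, and $E$ has $d_2-d_1$ columns. Also $\dim(\mathcal N_2\cap\mathcal H_3)\ge d_3-d_2$, so $F$ exists.

Let $x=h+(E+F)z\in\mathcal S$ be nonzero, and put $\xi^2=\|h\|^2+\|z\|^2$. The vector $Ez$ is orthogonal to $h+Fz$. By (14),

$$\|x\|^2\le\tfrac52\xi^2,\qquad(h+Fz)^Tx=\|h+Fz\|^2\ge\tfrac12\xi^2 .$$

Since $Fz\in\mathcal H_3$,

$$\|W^{-1/2}(h+Fz)\|\le\frac{\|h\|}{2\zeta}+\frac{2\|z\|}\zeta\le\frac{\sqrt{17}\,\xi}{2\zeta}.$$

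The Cauchy–Schwarz inequality yields $\|W^{1/2}x\|\ge\zeta\xi/\sqrt{17}\ge\zeta\|x\|/7$.

Now let $y\in\mathcal S^\perp$, and write $y=h+Ez+\nu$ with $h\in\mathcal H_1$ and $\nu\in\mathcal N_2$. By (14), $\|y\|^2\ge\|z\|^2+\|\nu\|^2/2$, so $\|\nu-Fz\|\le\sqrt3\|y\|$. Since $y-(\nu-Fz)\in\mathcal S$ and $\nu-Fz\in\mathcal N_2$,

$$\|y\|^2=y^T(\nu-Fz)\le\|W^{-1/2}y\|\cdot\sqrt3\,\zeta\|y\| .$$

This proves the second bound. ∎

**Lemma 10.** *Put $c=132$ and $k_j=\dim\mathcal C_j$. Then*

$$\|L_0^{-T}x\|\le\frac c{\tau_j}\|x\|\quad(x\in\mathcal C_j),\qquad\|L_0y\|\le c\tau_j\|y\|\quad(y\in\mathcal C_j^\perp). \tag{15}$$

*In particular, $\lambda_{k_j}\ge\tau_j/c$ and $\lambda_{k_j+1}\le c\tau_j$.*

*Proof.* Drop the index $j$, and put $\widehat{\mathcal S}=\mathbb R^a\oplus\mathcal S\oplus\{0\}$. Since $L_0^T$ is upper triangular, $\mathcal C=L_0^T\widehat{\mathcal S}$ and $\mathcal C^\perp=L_0^{-1}\widehat{\mathcal S}^\perp$.

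Let $z=(z_1,z_2,0)\in\widehat{\mathcal S}$ and $x=L_0^Tz$. The middle block of $x$ is $M^Tz_2$, so Lemma 9 gives $\|z_2\|\le14\|x\|/\tau$. Lemma 8 gives $\|z_1\|\le131\|x\|/\tau$.

Similarly, let $z=(0,z_2,z_3)\in\widehat{\mathcal S}^\perp$ and $y=L_0^{-1}z$. The middle block of $y$ is $M^{-1}z_2$. The same lemmas give $\|z_2\|\le14\tau\|y\|$ and $\|z_3\|\le131\tau\|y\|$.

Since $14^2+131^2<132^2$, (15) follows. The eigenvalue bounds follow from the Courant–Fischer theorem. ∎

#### 7.1.3. Assembling the subspaces

**Lemma 11.** *The matrix $X$ is square and nonsingular. With $c_1=2^{33}$, for every $k$,*

$$\|B^{-1}Q(:,1:k)\|\le c_1/\lambda_k,\qquad\|BQ(:,k:n)\|\le c_1\lambda_k. \tag{16}$$

*Proof.* For unit vectors $x\in\mathcal C_i$ and $y\in\mathcal C_j^\perp$ with $i<j$, (15) gives

$$|x^Ty|\le c^2\tau_j/\tau_i\le c^2\Gamma^{i-j}<1. \tag{17}$$

Thus $\mathcal C_j\cap\mathcal C_{j+1}^\perp=\{0\}$. It follows that $k_j\le k_{j+1}$ and that $X_j$ has $k_{j+1}-k_j$ columns. Lemma 8 gives $\tau_1>\Gamma\lambda_1$ and $\tau_J<\lambda_n/\Gamma$. By Lemma 10, $k_1=0$ and $k_J=n$, so $X$ is square.

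We have $X_j^TX_{j+1}=0$ by construction. For $l\ge j+2$, (17) gives $\|X_j^TX_l\|\le c^2\Gamma^{j+1-l}$. Summing along block rows,

$$\|X^TX-I\|\le\frac{2c^2}{\Gamma-1}<\frac12,\qquad\text{so}\qquad\|X^{-1}\|\le\sqrt2 .$$

Fix $k$, and choose $j$ with $k_j<k\le k_{j+1}$. Lemma 10 gives

$$\tau_{j+1}/c\le\lambda_k\le c\tau_j .$$

If any powers of $\Gamma$ lay strictly between $\tau_{j+1}$ and $\tau_j$, one of them would be within a factor $\Gamma^2$ of $\lambda_k$. It would be a threshold by Lemma 8, which is impossible. Hence $\tau_{j+1}=\tau_j/\Gamma$. Summing the squares of the bounds (15) over the blocks of $X$ now gives

$$\|L_0^{-T}X(:,1:k)\|\le\frac{\sqrt2\,c}{\tau_{j+1}}\le\frac{\sqrt2\,c^2\Gamma}{\lambda_k},\qquad\|L_0X(:,k:n)\|\le\sqrt2\,c\tau_j\le\sqrt2\,c^2\Gamma\lambda_k .$$

A vector in the span of the first $k$ columns of $Q$ has the form $Q_0L_0x$, with $x$ in the range of $X(:,1:k)$. For this $x$,

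$$\|x\|^2\le\|L_0x\|\,\|L_0^{-T}x\|\le\|L_0x\|\,\frac{2c^2\Gamma}{\lambda_k}\|x\| .$$

A vector in the span of columns $k,\dots,n$ of $Q$ has the form $Q_0y$, with $y$ orthogonal to the first $k-1$ columns of $L_0X$. For this $y$,

$$\|L_0^Ty\|\le\sqrt2\,\|X^TL_0^Ty\|\le2c^2\Gamma\lambda_k\|y\| .$$

Now use (9) and $2c^2\Gamma<2^{33}$. ∎

#### 7.1.4. Proof of equation (6) and its consequences

Group the indices into the sets $\{k:2^{-s-1}<\lambda_k\le2^{-s}\}$ for $s\in\mathbb Z$. By (16) and symmetry, block $(s,t)$ of each of the matrices

$$\Lambda^{-1/2}Q^TBQ\Lambda^{-1/2},\qquad\Lambda^{1/2}Q^TB^{-1}Q\Lambda^{1/2}$$

has norm at most $2c_12^{-|s-t|/2}$. Both matrices therefore have norm at most $12c_1<e^{26}$. Equivalently,

$$e^{-26}\Lambda\preceq Q^TBQ\preceq e^{26}\Lambda .$$

By the Löwner–Heinz theorem, raising positive definite matrices to a power in $(0,1]$ preserves their order [19]. Taking the power $2^{-q}$ proves (6), since $LL^T=Q^TAA^TQ$.

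The leading block of $LL^T$ is $L_{11}L_{11}^T$, and the trailing block of $(LL^T)^{-1}$ is $(L_{22}L_{22}^T)^{-1}$. Also, $L(k,k)^{-2}$ is the last diagonal entry of $(L_{11}L_{11}^T)^{-1}$. Restricting and inverting (6) gives the three ratio bounds. ∎

### 7.2. Proofs of Theorems 2 and 3

By (16),

$$\sin\theta_Q=\|U_k^TQ_2\|\le\frac{\|BQ_2\|}{\lambda_k}\le e^{26}\psi_k^{2^{q+1}}=(e^\varepsilon\psi_k)^{2^{q+1}}.$$

From $A^TQ_1=P_1L_{11}^T$ we obtain $V_\perp^TP_1=\Sigma_\perp U_\perp^TQ_1L_{11}^{-T}$. Theorem 1 then gives $\sin\theta_P\le e^\varepsilon\psi_k\sin\theta_Q$. This proves Theorem 2.

The trailing block of (6) is $Q_2^TAA^TQ_2\preceq e^{2\varepsilon}\Sigma_\perp^2$. Hence $\sigma_i(Q_2^TA)\le e^\varepsilon\sigma_{k+i}$ for every $i$. Moreover, $A(I-P_1P_1^T)=Q_2L_{22}P_2^T$, and Theorem 1 bounds the singular values of $L_{22}$ in the same way. This proves Theorem 3. ∎

### 7.3. Proof of Theorem 4

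Steps 1, 2, 6 and 7 take $q$ squarings and $O(1)$ other calls. Step 3 takes one triangular inversion and $O(n^2)$ scalar operations. Indeed, after sorting the $\rho_i$ and $\gamma_i$ and forming partial sums, each of the $O(n\log n)$ windows is found in $O(\log n)$ operations.

Consider the full Householder QR factorization of an $m\times s$ matrix, padded with zero columns to be square. Its last $m-s$ orthogonal columns are perpendicular to the given columns, even when these are dependent. All the bases and complements in $\mathtt{split}$ can be computed in this way. In particular, $F$ is obtained from the concatenated bases of $\mathcal N_2^\perp$ and $\mathcal H_3^\perp$. Each task in Step 4 therefore consists of $O(1)$ calls of order $b_j-a_j$, with scalar work quadratic in that order.

By (5), $X_j$ can be computed within the smallest coordinate interval containing windows $j$ and $j+1$. Since $a_j\le k_j\le b_j$ for every $j$, this interval has length at most

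$$(b_j-a_j)+(b_{j+1}-a_{j+1})+(k_{j+1}-k_j).$$

This task also consists of $O(1)$ calls, with quadratic scalar work.

Summing two geometric series for each eigenvalue gives

$$\sum_jw(\tau_j)\le\frac{2n}{1-\Gamma^{-2}}\le3n .$$

Also $\sum_j(k_{j+1}-k_j)=n$. By Lemma 8, there are $O(n\log n)$ tasks in all. Task $i$ has order at most $x_i+C_0\ell$, where $C_0$ is absolute, $x_i\ge0$ and $\sum_ix_i=O(n)$.

Execute the tasks of order at most $2C_0\ell$ by scalar operations. Their total cost is $O(n\log^4n)=O(n^2)$.

Every remaining task has order at most $\min(n,2x_i)$, so these orders sum to $O(n)$. Greedy packing places them in $O(1)$ groups, each of total order at most $n$. Each of the four kinds of call acts separately on the square blocks of a block diagonal matrix. A whole group can therefore be processed with $O(1)$ calls and $O(n^2)$ scalar operations. ∎

### 7.4. Proofs of Theorem 5 and Corollary 6

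#### 7.4.1. The inputs

If $k\le n/2$, fix an orthogonal projector $\bar\Pi$ of rank $k-1$. Draw $z$ uniformly from the unit sphere of its null space, and put $\Pi=\bar\Pi+zz^T$. If $k>n/2$, let $\bar\Pi$ have rank $k+1$, draw $z$ from the unit sphere of its range, and put $\Pi=\bar\Pi-zz^T$. In both cases $\Pi$ has rank $k$, and $z$ is drawn from a space of dimension $m\ge n/2$.

We compare the runs on

$$A=I+(\beta-1)\Pi\qquad\text{and}\qquad\bar A=I+(\beta-1)\bar\Pi,$$

using the same auxiliary matrices. Fix these matrices so that the run on $\bar A$ is bounded. Let $\mathbb E'$ denote integration over those $z$ for which the run on $A$ is also bounded, without renormalization. For a matrix $X$ in the run on $A$, write $\bar X$ for its counterpart and $\Delta X=X-\bar X$.

#### 7.4.2. A norm for the perturbations

For a bounded matrix function $F$ of $z$, define

$$N(F)=\|\mathbb E'F^TF\|_F^{1/2}.$$

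This is the Schatten 4-norm of the operator $x\mapsto F(\cdot)x$ into $L^2$. It satisfies the triangle inequality and, for constant $Z$,

$$N(YFZ)\le\sup_z\|Y\|\;N(F)\,\|Z\|,\qquad\|\mathbb E'F^TH\|_F\le N(F)N(H). \tag{18}$$

If $H$ is the upper or lower triangular part of a square $F$, with or without the diagonal, then

$$N(H)\le\sqrt2\,N(F). \tag{19}$$

This is a form of the classical boundedness of triangular truncation in Schatten classes [20], and we include the argument. In the upper case, write $S=\mathbb E'H^TH=S_++S_+^T$ with $S_+$ upper triangular. Then $\|S_+\|_F\le\|S\|_F/\sqrt2$. The matrix $HS_+$ vanishes outside the retained triangle, so

$$N(H)^4=2\,\mathbb E'\operatorname{tr}(H^THS_+)=2\,\mathbb E'\operatorname{tr}(F^THS_+)\le\sqrt2\,N(F)N(H)^3 .$$

The lower case uses $S_+^T$ instead.

If $D$ is diagonal and $|D_{ii}|\le|F_{ii}|$ for all $i$, then $N(D)\le N(F)$. This follows from $\mathbb E'D_{ii}^2\le(\mathbb E'F^TF)_{ii}$.

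#### 7.4.3. The effect of one layer

Suppose that $N(\Delta X)\le\eta$ and $N(\Delta X^T)\le\eta$ for every available matrix $X$. Put $K=K_t$. We show that both bounds hold after layer $t$ with $6K^4\eta$ in place of $\eta$.

*Sums, products and inverses.* The identities

$$\Delta(XY)=X\Delta Y+(\Delta X)\bar Y,\qquad\Delta(X^{-1})=-X^{-1}(\Delta X)\bar X^{-1}$$

and (18) give the bounds $2K\eta$ and $K^2\eta$. Sums and differences give $2\eta$. The same identities apply to $Y^TX^T$ and $X^{-T}$.

*LU factorization.* Let $X=YZ$, with $Y$ unit lower triangular and $Z$ upper triangular. Then

$$Y^{-1}(\Delta X)\bar Z^{-1}=Y^{-1}\Delta Y+(\Delta Z)\bar Z^{-1}.$$

The two terms on the right are the strictly lower and the upper parts of the left side. By (18) and (19), $N(\Delta Y)$ and $N(\Delta Z)$ are at most $\sqrt2K^3\eta$. The same argument for $X^T=Z^TY^T$, with the diagonal assigned to the lower part, bounds the transposes.

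*QR factorization.* Let $X=OR$ and put $H=R\bar R^{-1}$. This matrix is upper triangular with positive diagonal, and

$$H-H^{-T}=R^{-T}\Delta(X^TX)\bar R^{-1}.$$

Thus $N(H-H^{-T})\le2K^3\eta$. For $h>0$, both $|h-1|$ and $|h^{-1}-1|$ are at most $|h-h^{-1}|$. Treating the diagonal and strictly triangular parts separately gives

$$N(H-I),\ N(H^{-T}-I)\le2(1+\sqrt2)K^3\eta\le5K^3\eta .$$

The required bounds now follow from (18) and the identities

$$\Delta R=(H-I)\bar R,\qquad\Delta R^T=R^T(I-H^{-T}),$$

$$\Delta O=(\Delta X)\bar R^{-1}-O(H-I),\qquad\Delta O^T=R^{-T}\Delta X^T+(H^{-T}-I)\bar O^T .$$

#### 7.4.4. Completion of the proofs

Initially $\Delta A=\pm(\beta-1)zz^T$, so $N(\Delta A)\le(\beta-1)m^{-1/4}$. The auxiliary matrices are unperturbed. With $\Phi=\prod_t6K_t^4$, we obtain

$$N(\Delta Q)\le(\beta-1)m^{-1/4}\Phi .$$

By the CS decomposition, $\cos\theta_Q$ is the smallest singular value of both $\Pi Q_1$ and $(I-\Pi)Q_2$. If $k\le n/2$, choose a unit vector $y$ supported on the first $k$ coordinates with $\bar\Pi\bar Qy=0$. If $k>n/2$, choose one supported on the last $n-k$ coordinates with $(I-\bar\Pi)\bar Qy=0$. Such a vector exists by counting dimensions, and it does not depend on $z$. In either case,

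$$\cos\theta_Q\le|z^T\bar Qy|+\|(\Delta Q)y\| .$$

Using (7),

$$\mathbb E'\cos\theta_Q\le m^{-1/2}+N(\Delta Q)\le\beta\Phi m^{-1/4}\le2n^{-1/6}.$$

Apply Markov's inequality and average over the auxiliary matrices. Each of the two runs fails to be bounded with probability at most $\delta$. Hence $\cos\theta_Q\le n^{-1/12}$ with probability at least $1-2\delta-2n^{-1/12}$. By Fubini's theorem, this probability bound holds for some fixed $z$.

On this event $\beta\cos\theta_Q\le1$, by (7). Therefore

$$\sigma_k(L_{11})^2=\lambda_{\min}(Q_1^TA^2Q_1)=1+(\beta^2-1)\cos^2\theta_Q\le2,$$

$$\|L_{22}\|^{-2}=\lambda_{\min}(Q_2^TA^{-2}Q_2)=\beta^{-2}+(1-\beta^{-2})\cos^2\theta_Q\le2\beta^{-2}.$$

This proves Theorem 5.

For Corollary 6, take $\beta=n^{2^{-T}/192}$. By induction, every matrix available after layer $t$, and its inverse, has norm at most $K_t=\beta^{2^t}$. Thus $\delta=0$ and

$$\beta\prod_t6K_t^4\le6^T\beta^{8\cdot2^T}=6^Tn^{1/24}.$$

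If $6^T\le n^{1/24}$, Theorem 5 applies. Otherwise, $\ln\beta<T2^{-T}(\ln6)/8<\ln\sqrt2$. The claim then holds because both ratios are at least one by interlacing. ∎
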